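\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of Policy Gradient Consistency\\ with Competing Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When strategic agents compete for a scarce treatment, changing the scoring rule also moves the score needed to be treated. Sahoo and Wager showed that this threshold approaches a mean-field equilibrium, and that small random perturbations of the rule yield a consistent estimator of the gradient of the equilibrium policy value. We give a short, self-contained proof of these results. It rests on two elementary facts about sample quantiles: a quantile moves no more than the scores do, and conditioning on it splits the sample into two independent groups. The proof needs no auxiliary population, no uniform law of large numbers and no diagonal argument. It also allows infinitely many agent types and arbitrarily long horizons, and it gives an explicit condition on the perturbation size.
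\end{abstract}

\section{Introduction}

A decision maker who can treat only a fraction of a population will often score agents and treat those with the highest scores. If agents can modify their covariates, the threshold for treatment depends on their behavior, which in turn depends on past thresholds. To improve the scoring rule, the decision maker must take this feedback into account.

\citet{sw}, henceforth SW, model this situation and propose an estimator of the policy gradient at equilibrium. Their main result is that the estimator is consistent (their Theorems 7 and 8 and Corollary 9).\footnote{Result numbers and descriptions of proofs refer to the arXiv version of SW.} There are two obstacles to proving it. The thresholds follow a random recursion in which each agent faces a differently perturbed policy. Moreover, the estimator is evaluated at a threshold computed from the very agents over whom it averages.

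In this work, we give a direct argument for each obstacle. For the first, we compare a cohort with the same cohort responding to the equilibrium threshold. Each score is a contraction in the previous threshold, so the sample quantile is a contraction too, for every realization of the cohort. For the second, we condition on the agent at the quantile and on who ranks below that agent. The other agents are then independent, and Chebyshev's inequality handles every average in the estimator.

In Section \ref{sec:model}, we recall the model. In Section \ref{sec:mf}, we establish the mean-field equilibrium, and in Section \ref{sec:finite} we show that finite-sample thresholds converge to it. In Section \ref{sec:learn}, we state the main result, Theorem \ref{theo:main}. The appendix contains all proofs. They use no result of SW, and only the textbook facts listed in Appendix \ref{app:standard}.

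\subsection{Related Work}

The closest work is SW, and we know of no other proof of their theorem. Their argument runs through more than twenty model-specific auxiliary results. They first control the unperturbed recursion by stochastic domination. To transfer this to the experiment, they construct a population with modified covariates and costs that reproduces the perturbed scores, and show that its equilibrium converges as the perturbation vanishes. They then prove stochastic equicontinuity at each fixed perturbation size and extract a vanishing sequence of sizes by a diagonal argument. Theorem \ref{theo:threshold} and Lemma \ref{lemm:split} below replace all of these steps. The model, the estimator and the gradient decomposition are due to SW. So are the derivative identities behind Proposition \ref{prop:br} and Theorem \ref{theo:mf}, which we rederive more briefly.

Local experimentation in equilibrium was introduced by \citet{wx}. \citet{mwx} apply it to markets, using Donsker conditions to handle data-dependent prices. Recovering a gradient from random sign perturbations goes back at least to \citet{spall}.

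Both of our tools are classical. Contraction along sample paths is the basic device in the theory of iterated random functions \citep{df}; see \citet{hjk} and \citet{gjg} for iterated empirical approximations to a contraction. The conditional independence of the observations on either side of an order statistic is treated by \citet{dn} and, for general observations ranked by a score, by \citet{kr}. Our contribution is to show that these tools suffice for the theorem of SW.

\subsection{Motivating Example}

The college admissions example of SW illustrates both arguments. Suppose last year's cutoff was ten points from equilibrium, and this changed no applicant's score by more than five points. Then it changed this year's cutoff by at most five points, whoever applied. Old errors therefore fade. Next, suppose we learn this year's cutoff and who was admitted. Apart from the student at the cutoff, the admitted and rejected students are independent samples from the two corresponding parts of the population, in nearly the right proportions. Together they are about as representative as a fresh sample.

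\section{Model}
\label{sec:model}

\subsection{Agent Behavior}

An agent is a draw $(Z,c,\epsilon,Y(0),Y(1))$ from a distribution $F$. The raw covariates $Z$ lie in a compact convex set $\mathcal X\subset\R^d$, the function $c:\R^d\to\R$ is the cost of modifying them, and $Y(0),Y(1)$ are potential outcomes. The noise $\epsilon\sim N(0,\sigma^2\mathbf I_d)$ is independent of the other components. Write $\Phi_\sigma$ and $\phi_\sigma$ for the $N(0,\sigma^2)$ distribution function and density, and $|\cdot|$ for the Euclidean norm.

Facing a criterion $\beta\ne0$ and a threshold $s$, the agent chooses $x^*(\beta,s)\in\mathcal X$ to maximize
\begin{equation}
\label{eq:utility}
u(x)=-c(x-Z)+\PP_\epsilon\big(\beta^T(x+\epsilon)>s\big)
=-c(x-Z)+\Phi_\sigma\Big(\frac{\beta^Tx-s}{|\beta|}\Big),
\end{equation}
and reports $X(\beta,s)=x^*(\beta,s)+\epsilon$. The agent's expected score is $\omega(\beta,s)=\beta^Tx^*(\beta,s)$. Deployed criteria lie in the unit sphere $\mathcal B$. We allow every $\beta\neq0$ because perturbed criteria leave the sphere.\footnote{Equation \eqref{eq:utility} follows the definition of the agent's utility in SW. Their appendix omits the division by $|\beta|$ for perturbed criteria, which amounts to holding the variance of the score noise at $\sigma^2$. Under that convention, with Assumption \ref{ass:interior} imposed near $\mathcal B$, our proofs apply near $\mathcal B$ after deleting the divisions by $|\beta|$ and replacing the constant $L$ below by $L|\beta|^2$.}

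\subsection{Dynamic Model}

The decision maker treats a fraction $1-q\in(0,1)$ of the agents. If agents respond to a threshold $s$ and are judged against a threshold $r$, the treated fraction and the policy value are
\[
\Pi(\beta,s,r)=\PP\big(\beta^TX(\beta,s)>r\big),\qquad
V(\beta,s,r)=\E\big[Y\big(\ind\{\beta^TX(\beta,s)>r\}\big)\big].
\]
Let $p=-\partial_r\Pi$ be the density of the score, and let $Q(\beta,s)$ be its $q$-th quantile. Agents respond to the previous threshold, so in an infinite population the thresholds satisfy $S^t=Q(\beta,S^{t-1})$.

\subsection{Properties of Agent Best Response}

\begin{assumption}
\label{ass:convex}
There is a constant $\alpha>0$ such that, almost surely, $c$ is twice continuously differentiable and $\nabla^2c\succeq\alpha\mathbf I_d$.
\end{assumption}

\begin{assumption}
\label{ass:interior}
Almost surely, $x^*(\beta,s)\in\operatorname{Int}(\mathcal X)$ for all $\beta\in\mathcal B$ and $s\in\R$.
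\end{assumption}

Both follow from Assumptions 1--3 of SW, with $\alpha$ equal to their $\alpha_*$. Multiplying $(\beta,s)$ by a positive number does not change \eqref{eq:utility}, so Assumption \ref{ass:interior} extends to every $\beta\neq0$. Set
\[
L=\sup|\phi_\sigma'|=\frac1{\sigma^2\sqrt{2\pi e}},\qquad \kappa=\frac{L}{\alpha-L}.
\]
The noise condition that SW use for existence of an equilibrium is $\alpha>L$. The one they use for consistency is $\alpha>2L$, which gives $\kappa<1$.

\begin{prop}
\label{prop:br}
Under Assumptions \ref{ass:convex} and \ref{ass:interior}, if $\alpha>L$, then the best response is unique and $\omega$ is continuously differentiable on $(\R^d\setminus\{0\})\times\R$. On compact subsets, $\nabla\omega$ is bounded uniformly over agents. Moreover,
\[
|\partial_s\omega|\le\kappa\qquad\text{and}\qquad\partial_s\omega\le\tfrac12.
\]
\end{prop}

The last two bounds do not involve $|\beta|$, so they apply unchanged to an agent who faces a perturbed policy.

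\section{Mean-Field Results}
\label{sec:mf}

\begin{theo}
\label{theo:mf}
Under Assumptions \ref{ass:convex} and \ref{ass:interior}, suppose $\alpha>L$. Then $\Pi$ and $Q$ are continuously differentiable, as is $V$ if the outcomes are integrable, and $p>0$. The map $Q(\beta,\cdot)$ is $\kappa$-Lipschitz and has a unique fixed point $s(\beta)$. The fixed point is continuously differentiable in $\beta$, with
\begin{equation}
\label{eq:ds}
\nabla s(\beta)=\frac{\partial_\beta\Pi}{p-\partial_s\Pi}\big(\beta,s(\beta),s(\beta)\big),
\end{equation}
and the denominator is positive. If $\alpha>2L$, then $S^t\to s(\beta)$ from any starting point.
\end{theo}

This contains Theorem 2 of SW, because their condition $\sigma^2>\frac{1}{\alpha\sqrt{2\pi e}}\cdot\frac{\bar\kappa+1}{\bar\kappa}$ rearranges to $\kappa<\bar\kappa$.

\section{Finite-Sample Approximation}
\label{sec:finite}

From now on, fix $\beta\in\mathcal B$ and write $s^*=s(\beta)$. We treat the systems with and without perturbations together. Each agent receives uniform random signs $\zeta\in\{\pm1\}^d$ and $\xi\in\{\pm1\}$, independent of each other and of everything else. Let $U$ denote the agent together with these signs. For a perturbation size $0\le b\le1/(2\sqrt d)$ and a previous threshold $s$, the agent's score is
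\[
T_b(U,s)=(\beta+b\zeta)^TX(\beta+b\zeta,\,s+b\xi)-b\xi.
\]
Its survival function and density at $r$ are
\begin{equation}
\label{eq:mixture}
\E\,\Pi(\beta+b\zeta,s+b\xi,r+b\xi)\qquad\text{and}\qquad
p_b(s,r)=\E\,p(\beta+b\zeta,s+b\xi,r+b\xi).
\end{equation}
These are finite averages over the signs, so they are continuous in $(b,s,r)$ by Theorem \ref{theo:mf}.

At each time $t\geq 1$, a new cohort $U^t_1,\dots,U^t_n$ of independent copies of $U$ arrives. Let $\hat Q^t(s)$ be the sample $q$-th quantile of the scores $T_b(U_i^t,s)$, that is, the $\lceil nq\rceil$-th smallest. Starting from any number $\hat S^0$, the thresholds are
\begin{equation}
\label{eq:process}
\hat S^t=\text{the projection of }\hat Q^t(\hat S^{t-1})\text{ onto }[-D,D],
\end{equation}
where $|s^*|\le D\le\infty$. We suppress the dependence on $n$ and $b$.

\begin{theo}
\label{theo:threshold}
Under Assumptions \ref{ass:convex} and \ref{ass:interior}, suppose $\alpha>2L$. If $b=b_n\to0$ and $t_n\to\infty$, then $\hat S^{t_n}\pto s^*$.
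\end{theo}

The case $b=0$, $D=\infty$ gives Corollary 5 of SW, without their restriction that $t_n$ grow subexponentially. We do not need their nonasymptotic Theorem 4, but we include it for completeness. For $\lambda>0$, let
\[
M_\lambda=\inf_{s\in\R}\ \min_{\pm}\ \big|\Pi\big(\beta,s,Q(\beta,s)\pm\lambda\big)-(1-q)\big|.
\]

\begin{prop}
\label{prop:bound}
Under Assumptions \ref{ass:convex} and \ref{ass:interior}, suppose $\alpha>2L$, $b=0$ and $D=\infty$. Let $\ell\in(0,1)$ be a Lipschitz constant of $Q(\beta,\cdot)$, let $\lambda,\delta\in(0,1)$, and set $\lambda'=\lambda(1-\ell)/2$. Then $M_{\lambda'}>0$, and $\PP(|\hat S^t-s^*|\ge\lambda)\le\delta$ whenever
\[
\ell^t|\hat S^0-s^*|\le\frac\lambda2\qquad\text{and}\qquad n\ge\frac{\log(2t/\delta)}{2M_{\lambda'}^2}.
\]
\end{prop}

\section{Estimating the Policy Gradient}
\label{sec:learn}

\begin{assumption}
\label{ass:outcome}
The outcome $Y(0)$ is integrable and $\Delta=Y(1)-Y(0)$ is bounded.
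\end{assumption}

This follows from Assumption 5 of SW, under which $Y(w)=m(Z,c;w)+\rho$ with $m$ bounded and $\rho$ of mean zero.

The equilibrium policy value is $V_{\mathrm{eq}}(\beta)=V(\beta,s(\beta),s(\beta))$. By Theorem \ref{theo:mf} and the chain rule, its gradient $\tau_{\mathrm{PG}}$ is the sum of the model gradient and the equilibrium gradient,
\begin{equation}
\label{eq:tau}
\tau_{\mathrm{MG}}=\partial_\beta V,\qquad
\tau_{\mathrm{EG}}=(\partial_sV+\partial_rV)\,\frac{\partial_\beta\Pi}{p-\partial_s\Pi},
\end{equation}
with all functions evaluated at $(\beta,s^*,s^*)$.

SW estimate the five ingredients of \eqref{eq:tau} by four regressions and a kernel density estimate. Given a cohort and thresholds $(s,r)$, put
\[
W_i=\ind\{T_b(U_i,s)>r\},\qquad Y_i=Y_i(W_i),\qquad I_i=\ind\{T_b(U_i,s)+b\xi_i>r\}.
\]
For $J\in\{Y,I\}$, $b>0$ and a bandwidth $h>0$, define
\begin{gather*}
\hat\Gamma_{J,\beta}(s,r)=\Big(\frac1n\sum_{i=1}^n\zeta_i\zeta_i^T\Big)^{-1}\frac1{nb}\sum_{i=1}^n\zeta_iJ_i,
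\qquad
\hat\Gamma_{J,s}(s,r)=\frac1{nb}\sum_{i=1}^n\xi_iJ_i,\\
\hat p(s,r)=\frac1{nh}\sum_{i=1}^n\ind\Big\{-\frac h2\le r-T_b(U_i,s)<\frac h2\Big\}.
\end{gather*}
The estimators at time $t$ are
\[
\hat\tau_{\mathrm{MG}}=\hat\Gamma_{Y,\beta}(\hat S^{t-1},\hat S^t),\qquad
\hat\tau_{\mathrm{EG}}=\hat\Gamma_{Y,s}(\hat S^{t-1},\hat S^t)\,
\frac{\hat\Gamma_{I,\beta}(\hat S^t,\hat S^t)}{\hat p(\hat S^t,\hat S^t)-\hat\Gamma_{I,s}(\hat S^t,\hat S^t)},
\]
and $\hat\tau_{\mathrm{PG}}=\hat\tau_{\mathrm{MG}}+\hat\tau_{\mathrm{EG}}$. They may be defined arbitrarily when an inverse does not exist. The statistics at $(\hat S^{t-1},\hat S^t)$ use cohort $t$. Those at $(\hat S^t,\hat S^t)$ can be read as using either cohort $t$ or cohort $t+1$, and the theorem covers both readings. Finally, let
\[
\gamma_n=\frac1{\sqrt n}+\E\Big|\frac1n\sum_{i=1}^n\xi_iY_i(0)\Big|.
\]
The law of large numbers gives $\gamma_n\to0$.

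\begin{theo}
\label{theo:main}
Under Assumptions \ref{ass:convex}--\ref{ass:outcome}, suppose $\sigma^2>2/(\alpha\sqrt{2\pi e})$. Let $t_n\to\infty$, $h_n\to0$ and $nh_n\to\infty$. For every positive sequence $b_n\to0$ with $\gamma_n/b_n\to0$, the estimators with $(t,h,b)=(t_n,h_n,b_n)$ satisfy
\[
\hat\tau_{\mathrm{MG}}\pto\tau_{\mathrm{MG}},\qquad
\hat\tau_{\mathrm{EG}}\pto\tau_{\mathrm{EG}},\qquad
\hat\tau_{\mathrm{PG}}\pto\tau_{\mathrm{PG}}.
\]
\end{theo}

Theorems 7 and 8 and Corollary 9 of SW assert these limits for some sequence $b_n\to0$. They follow by taking $b_n=\sqrt{\gamma_n}$ for large $n$. If $Y(0)$ has finite variance, then $\gamma_n$ is of order $n^{-1/2}$, and any $b_n\to0$ with $nb_n^2\to\infty$ will do.

Besides Theorem \ref{theo:threshold}, the proof needs one lemma. It says that an average evaluated at a sample quantile is about as accurate as if the quantile had been fixed in advance.

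\begin{lemm}
\label{lemm:split}
Let $U_1,\dots,U_n$ be independent copies of a random element $U$, let $T(U)$ have a continuous distribution function, and let $R$ be the $\lceil nq\rceil$-th smallest of the $T(U_i)$. For measurable $g$ with $|g|\le1$, put $\mu(r)=\E\,g(U,r)$ and $\nu(r)=\E|g(U,r)|$. Then
\[
\frac1n\sum_{i=1}^ng(U_i,R)=\mu(R)+O_p\Big(\sqrt{\frac{\nu(R)}n}+\frac1n\Big),
\]
uniformly over $T$, $g$ and the law of $U$.
\end{lemm}

Uniformity means that for each $\delta>0$ there are $C$ and $n_0$, depending only on $q$ and $\delta$, such that for $n\geq n_0$ the error exceeds $C(\sqrt{\nu(R)/n}+1/n)$ with probability at most $\delta$. The factor $\nu(R)$ is what lets us reach every bandwidth with $nh_n\to\infty$. An error bound of order $n^{-1/2}$ would require $nh_n^2\to\infty$.

\section{Discussion}

Theorem \ref{theo:main} dispenses with three hypotheses of SW. It does not require finitely many agent types (their Assumption 2). They conjectured that their results extend to continuous type distributions, and this confirms the conjecture when the costs share a strong convexity constant. It does not require their Assumption 4, which serves to construct the auxiliary population. It also places no upper bound on $t_n$.

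We have kept their noise condition and their assumption of interior best responses. Like their theorem, ours concerns the gradient at a fixed criterion. It does not give a limiting distribution for the estimator or a guarantee for gradient ascent on $V_{\mathrm{eq}}$.

\appendix

\section{Standard Results}
\label{app:standard}

We use the implicit function theorem, dominated convergence, Chebyshev's inequality, the continuous mapping theorem, and the following facts.
\begin{enumerate}
\item Averages of i.i.d.\ integrable random variables converge to their mean in $L^1$.
\item If $R$ is the $k$-th smallest of $n$ independent draws from a continuous distribution function $G$, then $G(R)\sim\operatorname{Beta}(k,n+1-k)$. This law has mean $k/(n+1)$ and variance at most $1/n$.
\item (Hoeffding's inequality, used only for Proposition \ref{prop:bound}.) An average $\bar B$ of $n$ independent indicators satisfies $\PP(\pm(\bar B-\E\bar B)\ge x)\le e^{-2nx^2}$ for either sign and all $x>0$.
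\end{enumerate}

\section{Proofs of Agent Results}

\subsection{Proof of Proposition \ref{prop:br}}

Write $v=\beta/|\beta|$ and $a=(\beta^Tx-s)/|\beta|$. Then
\[
-\nabla^2u(x)=\nabla^2c(x-Z)-\phi_\sigma'(a)\,vv^T\succeq(\alpha-L)\mathbf I_d.
\]
So $u$ is strictly concave, and its interior maximizer $x^*$ is the unique solution of
\begin{equation}
\label{eq:foc}
\nabla c(x-Z)=\phi_\sigma(a)\,v.
\end{equation}
By the implicit function theorem, $x^*$ is continuously differentiable in $(\beta,s)$, with derivative of norm at most $(\alpha-L)^{-1}\|\partial_{(\beta,s)}[\phi_\sigma(a)v]\|$. This bound is a continuous function of $(x,\beta,s)$ that is the same for all agents. Since $\mathcal X$ is compact, the claim about $\nabla\omega$ follows.

Let $H=\nabla^2c(x^*-Z)$. Differentiating \eqref{eq:foc} in $s$ along $x=x^*$ and multiplying by $\beta^TH^{-1}$ gives
\[
\partial_s\omega=\theta\,(\partial_s\omega-1),\qquad\text{where }\theta=\phi'_\sigma(a)\,v^TH^{-1}v.
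\]
As $|\theta|\le L/\alpha<1$,
\[
\partial_s\omega=1-\frac1{1-\theta}\in\Big[-\frac L{\alpha-L},\ \frac L{\alpha+L}\Big].
\]
The left endpoint is $-\kappa$, and the right endpoint is at most $\min\{\kappa,1/2\}$. \qed

\section{Proofs of Mean-Field Results}

\subsection{Proof of Theorem \ref{theo:mf}}

Let $A=(\omega(\beta,s)-r)/|\beta|$. Integrating out $\epsilon$ gives
\[
\Pi=\E\,\Phi_\sigma(A),\qquad V=\E\,Y(0)+\E\big[(Y(1)-Y(0))\,\Phi_\sigma(A)\big].
\]
By Proposition \ref{prop:br} and dominated convergence, both are continuously differentiable, and
\[
p=\frac{\E\,\phi_\sigma(A)}{|\beta|}>0,\qquad
\partial_s\Pi=\frac{\E[\phi_\sigma(A)\,\partial_s\omega]}{|\beta|}.
\]
Hence $|\partial_s\Pi|\le\kappa p$ and $p-\partial_s\Pi\ge p/2>0$. The implicit function theorem, applied to $\Pi(\beta,s,Q)=1-q$, shows that $Q$ is continuously differentiable with $|\partial_sQ|=|\partial_s\Pi|/p\le\kappa$.

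A number $s$ is a fixed point exactly when $\Pi(\beta,s,s)=1-q$. The left side has derivative $\partial_s\Pi-p<0$ in $s$. It tends to $1$ as $s\to-\infty$ and to $0$ as $s\to\infty$, because $\omega$ is bounded for fixed $\beta$. So there is exactly one fixed point, and the implicit function theorem gives its continuous differentiability and \eqref{eq:ds}. Finally, $|S^t-s(\beta)|\le\kappa^t|S^0-s(\beta)|$. \qed

\section{Proofs of Finite-Sample Approximation Results}

\subsection{Proof of Theorem \ref{theo:threshold}}

Let $e_t=|\hat Q^t(s^*)-s^*|$, whose law does not depend on $t$. Fix $\lambda>0$. The fraction of the scores $T_b(U_i^t,s^*)$ that are at most $s^*\pm\lambda$ has variance at most $1/n$. By \eqref{eq:mixture}, its mean tends to $1-\Pi(\beta,s^*,s^*\pm\lambda)$, which is above $q$ for the plus sign and below $q$ for the minus sign. Thus $e_t\pto0$ as $n\to\infty$.

Let $K=2\operatorname{diam}(\mathcal X)$. The noise cancels in $T_b(U,s)-T_b(U,s^*)$, so Proposition \ref{prop:br} and the bound $|\beta+b\zeta|\le2$ give
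\[
|T_b(U,s)-T_b(U,s^*)|\le\min\{\kappa|s-s^*|,\,K\}.
\]
If every entry of a list moves by at most some amount, then so does its $k$-th smallest entry. Projection onto $[-D,D]$ does not increase the distance to $s^*$. Therefore
\[
|\hat S^t-s^*|\le e_t+\min\{\kappa|\hat S^{t-1}-s^*|,\,K\}.
\]
Using the first term of the minimum $m$ times and then the second, we obtain for $t>m$
\[
|\hat S^t-s^*|\le\sum_{j=0}^m\kappa^je_{t-j}+\kappa^mK.
\]
For fixed $m$ and $t=t_n$, the sum tends to zero in probability. Since $\kappa<1$, the last term is arbitrarily small for large $m$. \qed

\subsection{Proof of Proposition \ref{prop:bound}}

This is the recursion used by SW, with a union bound in place of stochastic domination. Let $B=\max_{x\in\mathcal X}|x|$. Then $|\omega|\le B$ and $|Q-\Phi_\sigma^{-1}(q)|\le B$, so the formula for $p$ gives
\[
M_{\lambda'}\ge\lambda'\,\phi_\sigma\big(2B+|\Phi_\sigma^{-1}(q)|+\lambda'\big)>0.
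\]
Hoeffding's inequality, applied to the fractions of scores at most $Q(\beta,s)\pm\lambda'$, gives
\[
\PP\big(|\hat Q^j(s)-Q(\beta,s)|>\lambda'\big)\le2e^{-2nM_{\lambda'}^2}\le\delta/t\qquad\text{for every }s.
\]
Cohort $j$ is independent of $\hat S^{j-1}$, so the bound also holds at $s=\hat S^{j-1}$. With probability at least $1-\delta$, we therefore have $|\hat S^j-s^*|\le\lambda'+\ell|\hat S^{j-1}-s^*|$ for all $1\le j\le t$. On this event, $|\hat S^t-s^*|<\lambda'/(1-\ell)+\ell^t|\hat S^0-s^*|\le\lambda$. \qed

\section{Proofs of Learning Results}

\subsection{Proof of Lemma \ref{lemm:split}}

Let $k=\lceil nq\rceil$ and let $G$ be the distribution function of $T(U)$. Ties have probability zero. Condition on the index $j$ with $T(U_j)=R$, on $U_j$, and on the set of the $k-1$ indices with smaller scores. Given $U_j$, this imposes a separate constraint on each other observation, either $T(U_i)<R$ or $T(U_i)>R$. So these $n-1$ observations remain independent, each with the law of $U$ conditioned on its constraint.

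The sum of their conditional laws, divided by $n$, thus has a density with respect to the law of $U$. It equals
\[
w_-=\frac{k-1}{nG(R)}\ \text{ on }\{T<R\},\qquad
w_+=\frac{n-k}{n(1-G(R))}\ \text{ on }\{T>R\}.
\]
Let $\chi_n=\max_\pm|w_\pm-1|$. Since $G(R)\sim\operatorname{Beta}(k,n+1-k)$, the law of $\chi_n$ depends only on $n$ and $q$. Moreover $G(R)=q+O_p(n^{-1/2})$, so $\chi_n=O_p(n^{-1/2})$.

The conditional mean of $n^{-1}\sum_{i\ne j}g(U_i,R)$ is the integral of $g(\cdot,R)$ against this density. It therefore differs from $\mu(R)$ by at most $\chi_n\nu(R)\le\chi_n\sqrt{\nu(R)}$. By independence and $g^2\le|g|$, the conditional variance is at most $(1+\chi_n)\nu(R)/n$. The omitted term $i=j$ contributes at most $1/n$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{theo:main}}

Write $(t,h,b)=(t_n,h_n,b_n)$. We find the limit of each statistic computed on cohort $t$ at $(\hat s,\hat r)$, where each of $\hat s$ and $\hat r$ is either $\hat S^{t-1}$ or $\hat S^t$. Replacing $t_n$ by $t_n+1$ then covers the reading that uses cohort $t+1$.

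By Theorem \ref{theo:threshold}, $(\hat s,\hat r)\pto(s^*,s^*)$. Given the earlier cohorts, $\hat S^{t-1}$ is a constant, cohort $t$ is i.i.d., and by \eqref{eq:process} the pair $(\hat s,\hat r)$ is a function of the sample quantile $R=\hat Q^t(\hat S^{t-1})$. So Lemma \ref{lemm:split}, with $T=T_b(\cdot,\hat S^{t-1})$, applies to averages of bounded functions of $(U_i,\hat s,\hat r)$. Its bound is uniform, and hence also holds unconditionally.

\paragraph{Regressions.}
Stack the signs as $\eta=(\zeta,\xi)$, so that $\E\eta=0$ and $\E\eta\eta^T=\mathbf I_{d+1}$. For fixed $(s,r)$ and $J\in\{Y,I\}$, we have $\E[J_i\mid\eta_i]=f_J(b\eta_i;s,r)$, where for $(y,z)\in\R^d\times\R$
\[
f_Y(y,z;s,r)=V(\beta+y,s+z,r+z),\qquad f_I(y,z;s,r)=\Pi(\beta+y,s+z,r).
\]
The vectors $\eta_iI_i$ and $\eta_i(Y_i-Y_i(0))=\eta_i\Delta_iW_i$ are bounded, so Lemma \ref{lemm:split} applies to their coordinates. The remaining term $\eta_iY_i(0)$ does not involve the thresholds. It has mean zero, and its average is $O_p(\gamma_n)$ by the definition of $\gamma_n$. Hence
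\begin{equation}
\label{eq:reg}
\frac1{nb}\sum_{i=1}^n\eta_iJ_i
=\frac1b\,\E\big[\eta f_J(b\eta;s,r)\big]\Big|_{(s,r)=(\hat s,\hat r)}+O_p\Big(\frac{\gamma_n}b\Big).
\end{equation}
Let $\nabla$ denote the gradient in $(y,z)$. Since $\E\eta=0$ and $f_J$ is continuously differentiable,
\[
\frac1b\,\E\big[\eta f_J(b\eta;s,r)\big]
=\int_0^1\E\big[\eta\eta^T\,\nabla f_J(xb\eta;s,r)\big]\,dx
\longrightarrow\nabla f_J(0;s^*,s^*)
\]
as $(b,s,r)\to(0,s^*,s^*)$. So \eqref{eq:reg} converges in probability to $\nabla f_J(0;s^*,s^*)$. As $n^{-1}\sum_i\zeta_i\zeta_i^T\pto\mathbf I_d$, we conclude that
\[
(\hat\Gamma_{Y,\beta},\,\hat\Gamma_{Y,s})\pto(\partial_\beta V,\ \partial_sV+\partial_rV),\qquad
(\hat\Gamma_{I,\beta},\,\hat\Gamma_{I,s})\pto(\partial_\beta\Pi,\ \partial_s\Pi),
\]
with the limits evaluated at $(\beta,s^*,s^*)$.

\paragraph{Density.}
Apply Lemma \ref{lemm:split} to the indicator in the definition of $\hat p$. Here $\mu(R)=\nu(R)=h\bar p$, where by the continuity of \eqref{eq:mixture}
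\[
\bar p=\int_{-1/2}^{1/2}p_b(\hat s,\hat r+hx)\,dx\pto p(\beta,s^*,s^*).
\]
Dividing by $h$ and using $nh\to\infty$ gives
\[
\hat p(\hat s,\hat r)=\bar p+O_p\Big(\sqrt{\frac{\bar p}{nh}}+\frac1{nh}\Big)\pto p(\beta,s^*,s^*).
\]

All five statistics thus converge to their counterparts in \eqref{eq:tau}. The limiting denominator $p-\partial_s\Pi$ is positive by Theorem \ref{theo:mf}, so the continuous mapping theorem gives the three stated limits. \qed

\end{document}
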